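# Sketching stochastic valuation functions with optimal support sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic valuation function assigns to a set of items the expectation of a function of their independent random values. We ask how many support points each item's distribution needs if the value of every set of at most $k$ items is to be preserved within a factor $\alpha$. Vojnović and Wang obtained a factor close to $4$, at best, with $O(k\log k)$ points, for monotone subadditive or submodular functions that are weakly homogeneous. We remove the homogeneity assumption and determine the optimal number of points, up to absolute constants, for every $\alpha>1$. For subadditive functions there is a threshold at $\alpha=2$. For fixed $\alpha$, the optimal support size is $\Theta(\sqrt k)$ if $\alpha<2$, $\Theta(k^{1/3})$ if $\alpha=2$, and $\Theta(\log k)$ if $\alpha>2$. For submodular functions, $\Theta(\epsilon^{-1}\log k)$ points are necessary and sufficient for the factor $1+\epsilon$. One deterministic algorithm, which treats each item separately, attains all the upper bounds. The lower bounds hold even if the discretized distributions are chosen jointly.

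## 1 Introduction

Teams, assortments and lists of recommendations are usually chosen before the values of their members are observed. A standard model gives each item $i$ in $\Omega=\{1,\dots,n\}$ an independent random value $X_i$, and evaluates a set $S$ by

$$u(S)=\mathbb E[f(X_S)].$$

Here $f$ is monotone, and $x_S$ denotes the vector $x$ with its coordinates outside $S$ set to zero. The item distributions may have large or infinite supports. It is therefore useful to replace each $X_i$ by a variable $Y_i$ with few possible values, and to answer queries with the sketch $v(S)=\mathbb E[f(Y_S)]$.

Vojnović and Wang (2022) showed that this can be done with a constant-factor loss. Their main theorem concerns monotone subadditive or submodular functions that are *weakly homogeneous*, meaning that $(\theta/\eta)f(x)\le f(\theta x)\le\theta^d f(x)$ for $\theta\in[0,1]$. On sets of at most $k$ items, it gives a factor arbitrarily close to $4\eta$ with $O(d^{-1}k\log k)$ points per item. Large atoms of the input have to be stored separately. They leave open the trade-off between accuracy and sketch size. We determine this trade-off for both classes of functions.

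### 1.1 Summary of contributions

Our results need no homogeneity, continuity or condition on atoms. Table 1 lists the main cases, and Theorem 3.5 covers every $\alpha>1$.

**Table 1.** Support size per item for monotone $f$, with $0<\epsilon\le 1/2$.

| Class of $f$ | Factor | Support size |
|---|---|---|
| Weakly homogeneous, and subadditive or submodular (Vojnović and Wang) | close to $4\eta$ | $O(d^{-1}k\log k)$ |
| Subadditive | $1+\epsilon$ | $\Theta\big((\sqrt k+\log(1/\epsilon))/\epsilon\big)$ |
| Subadditive | $2$ | $\Theta(k^{1/3})$ |
| Subadditive | $2+\epsilon$ | $\Theta\big(\min\{k^{1/3},\log(k/\epsilon)\}\big)$ |
| Submodular | $1+\epsilon$ | $\Theta(\epsilon^{-1}\log k)$ |

In particular, for every function covered by the earlier theorem and every fixed $\epsilon$, the factor drops to $1+\epsilon$ while the support size drops to $O(\sqrt k)$.

Our algorithm places its bins on the probability axis rather than the value axis. We choose the bin masses so that rounding all $k$ values up and rounding them all down give product distributions with controlled $\chi^2$-divergence. Subadditivity then turns this into a multiplicative guarantee, even for heavy-tailed values.

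### 1.2 Related work

Sketches of general set functions lose polynomial factors (Goemans et al., 2009; Badanidiyuru et al., 2012). For stochastic valuations with an extended diminishing returns property, Sekar et al. (2021) obtained a factor $O(\log k)$ with $k$ scores per item. To our knowledge, the theorem of Vojnović and Wang is the best earlier guarantee for sketching broad classes of stochastic valuations.

Discretization also underlies approximation schemes for particular objectives, such as the expected maximum (Mehta et al., 2020) and the expected sum of the largest values (Liu, 2026). These schemes aim to find a near-optimal set, whereas a sketch must have small relative error on every set. Our treatment of the upper tail by a conditional mean comes from Mehta et al. and from Vojnović and Wang. Lemma A.1 sharpens the latter's analysis of this step, which is where their factor $4$ arises.

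Several other ingredients have precedents. Rubinstein (2016) rounds probabilities to a geometric grid for additive valuations and analyzes this by randomly zeroing values. The sampling inequalities we use for that purpose are due to Feige (2009) and Feige et al. (2011). Harms and Yoshida (2022) approximate monotone Boolean functions of $k$ independent variables using $O(k/\epsilon)$ bins of nearly equal mass per coordinate. Guo et al. (2019) control a shift of quantiles by an information divergence in their study of auctions. The second moment estimate in Lemma A.2 adapts the idea of Hoffmann-Jørgensen (1974).

### 1.3 Organization of the paper

Section 2 gives definitions and preliminary facts. Section 3 presents the algorithm, its guarantees and their optimality. Section 4 draws a consequence for optimization, and Section 5 concludes. Proofs are in the Appendix.

## 2 Problem formulation

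Let $X_1,\dots,X_n$ be independent and nonnegative, with distribution functions $P_1,\dots,P_n$. Let $f:\mathbb R_+^n\to\mathbb R_+$ be Borel measurable and monotone, and write $f_i(t)=f(te_i)$. We assume that $u(\{i\})=\mathbb E f_i(X_i)$ is finite for every $i$.

Let $Y_1,\dots,Y_n$ be independent and nonnegative, with finitely supported distributions $Q_1,\dots,Q_n$. They give an *$\alpha$-sketch* on $\mathcal F_k=\{S\subseteq\Omega:|S|\le k\}$ if, for some constant $\lambda>0$,

$$\lambda v(S)\le u(S)\le\alpha\lambda v(S)\qquad\text{for all }S\in\mathcal F_k. \tag{1}$$

The factor $4\eta$ of Vojnović and Wang is measured in the same way, with $\lambda$ close to $1/2$.

**Function classes and their properties.** The function $f$ is *subadditive* if $f(x+y)\le f(x)+f(y)$ for all $x,y$. It is *submodular* if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$ for all $x,y$. Either property implies

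$$f(x_{A\cup B})\le f(x_A)+f(x_B)\qquad\text{for disjoint }A,B\subseteq\Omega. \tag{2}$$

Let $s_{\rm sa}(k,\alpha)$ be the least $s$ such that every instance with subadditive $f$, on any number of items, has an $\alpha$-sketch on $\mathcal F_k$ with supports of size at most $s$. Define $s_{\rm sm}(k,\alpha)$ likewise for submodular $f$. In these definitions, each $Q_i$ may depend on the whole instance.

For random vectors with independent nonnegative coordinates, write $Z\preceq Z'$ if $\mathbb P(Z_i>x)\le\mathbb P(Z_i'>x)$ for all $i$ and all $x\ge0$. Such vectors can be coupled so that $Z\le Z'$.

**Lemma 2.1.** *Suppose that $Z$ and $Z'$ each have independent nonnegative coordinates, and that $\mathbb P(Z_i>x)\le r\,\mathbb P(Z_i'>x)$ for all $i$ and $x\ge0$, where $r\ge1$. If $f$ is submodular, or if $f$ satisfies (2) and $r$ is an integer, then $\mathbb Ef(Z)\le r\,\mathbb Ef(Z')$.*

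For discrete distributions, let $\chi^2(\nu\|\mu)=\sum_j(\nu_j-\mu_j)^2/\mu_j$. By the Cauchy–Schwarz inequality, merging outcomes does not increase this quantity.

We also use the following consequence of the orthogonal decomposition on product spaces.

**Lemma 2.2** (O'Donnell, 2014, Section 8.3). *Let $J$ have i.i.d. coordinates with values in a finite set. Obtain $J'$ by independently keeping each coordinate with probability $q$ and resampling it otherwise. Then every real function $\varphi$ satisfies*

$$\mathbb E[\varphi(J)\varphi(J')]\le(\mathbb E\varphi(J))^2+q\operatorname{Var}\varphi(J).$$

## 3 Algorithm and approximation guarantees

### 3.1 Distribution discretization algorithm

#### 3.1.1 Algorithm

For $p\in(0,1]$, let $\xi_i(p)=\inf\{x\ge0:P_i(x)\ge1-p\}$. This function is nonincreasing, and $\xi_i(p)>x$ holds exactly when $p<\mathbb P(X_i>x)$. In particular, $\xi_i(1)=0$. A *grid* is a sequence $0=p_0<p_1<\dots<p_M=1$ with $M\ge2$.

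**Algorithm 1.** The inputs are $P_i$, $f_i$, a grid and an integer $h\ge1$. The output is $Q_i$.

1. For $j=2,\dots,M$, put mass $p_j-p_{j-1}$ at $\xi_i(p_j)$.
2. Cut $(0,p_1]$ into $h$ intervals of equal length. For each interval $I$:
   - compute the average $H_I$ of $f_i\circ\xi_i$ over $I$;
   - choose $p,p'\in I$ with $f_i(\xi_i(p))\le H_I\le f_i(\xi_i(p'))$;
   - divide mass $p_1/h$ between $\xi_i(p)$ and $\xi_i(p')$ so that the weighted average of $f_i$ is $H_I$.

The support of $Q_i$ has at most $M-1+2h$ points.

#### 3.1.2 Comparison of the input and the output distributions

Take independent uniform variables $U_i$ on $(0,1]$ and set $X_i=\xi_i(U_i)$. Define $J_i$ by $U_i\in(p_{J_i-1},p_{J_i}]$. If $J_i\ge2$, set $Y_i=\xi_i(p_{J_i})$. Otherwise, use fresh randomness to draw $Y_i$ from the two-point distribution of the interval containing $U_i$. Then $Y_i$ has distribution $Q_i$. Define

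$$\tau_i=\xi_i(p_1),\qquad X_i^-=\xi_i(p_{J_i}),\qquad X_i^+=\xi_i(p_{\max\{J_i-1,1\}}).$$

Let $\mu$ and $\nu$ be the distributions of $J_i$ and $\max\{J_i-1,1\}$. Our guarantees are stated in terms of

$$\rho=(1-p_1)^k,\qquad r=\max_{1\le j<M}\frac{p_{j+1}}{p_j},\qquad \chi=\sqrt{\big(1+\chi^2(\nu\|\mu)\big)^k-1}.$$

**Lemma 3.1.** *The following properties hold.*

*(i) $X_i^-=Y_i\wedge\tau_i\le X_i\wedge\tau_i\le X_i^+$.*

*(ii) $\mathbb P(X_i^+>x)\le r\,\mathbb P(X_i^->x)$ for all $x\ge0$.*

*(iii) $\mathbb EG(X_S^+)-\mathbb EG(X_S^-)\le\chi\sqrt{\operatorname{Var}G(X_S^-)}$ for every $S\in\mathcal F_k$ and every real function $G$.*

With $M$ bins of equal mass, $\chi^2(\nu\|\mu)=2/M$. Making $\chi$ small then takes order $k$ bins. Masses that taper at both ends do quadratically better.

**Lemma 3.2.** *For all integers $1\le t\le m$ and $N\ge1$, there is an explicit grid with*

$$M+1\le2m+Nt,\qquad p_1\le4^{-N},\qquad r\le(1+1/t)^2,\qquad\chi^2(\nu\|\mu)\le27/m^2.$$

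#### 3.1.3 Discussion of computation aspects

The algorithm uses quantiles of $P_i$ and $h$ conditional means, and it accesses $f$ only through $f_i$. If $P_i$ is given as a list of atoms, sorting the list and scanning it suffices. All grids used below depend only on $k$ and the target factor.

### 3.2 Approximation guarantees for stochastic set valuation functions

#### 3.2.1 Subadditive or submodular functions

**Theorem 3.3.** *Let $f$ be monotone, and subadditive or submodular. For any grid and any $h\ge1$, Algorithm 1 satisfies*

$$\rho\,v(S)\le u(S)\le\beta\rho^{-2}v(S)\qquad\text{for all }S\in\mathcal F_k,$$

*with each of the following values of $\beta$:*

*(a) $\beta=\lceil r\rceil$;*

*(b) $\beta=1+\sqrt8\,\chi+2(r-1)$;*

*(c) $\beta=2-\dfrac1{128(1+\chi^2)}$, provided that $r\le3/2$.*

The proof, in Appendix A.4, first reduces the problem to comparing $\mathbb Ef(X_S^+)$ with $\mathbb Ef(X_S^-)$. Part (a) then follows from Lemma 2.1. For (b), we subtract an additive function from $f$ so that the remainder has a small second moment. For (c), we distinguish two cases. If $f(X_S^-)$ is nearly constant, Lemma 3.1(iii) is effective even when $\chi$ is large. Otherwise, Lemma 2.2 shows that the argument for (a) has slack.

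**Corollary 3.1.** *Under the assumptions of Theorem 3.3, and for $\epsilon\in(0,1]$, Algorithm 1 gives:*

*(i) a $(1+\epsilon)$-sketch with $O\big((\sqrt k+\log(1/\epsilon))/\epsilon\big)$ points per item;*

*(ii) a $\big(2-e^{-27k/m^2}/256\big)$-sketch with at most $7m$ points per item, for every integer $m\ge8k^{1/3}$;*

*(iii) a $(2+\epsilon)$-sketch with at most $\lceil\log_2(9k/\epsilon)\rceil+2$ points per item;*

*(iv) an $\alpha$-sketch with $O(1+\log k/\log\alpha)$ points per item, for every $\alpha\ge3$.*

#### 3.2.2 Submodular functions

For submodular functions, a logarithmic number of points suffices at every fixed accuracy.

**Theorem 3.4.** *Let $f$ be monotone and submodular. Then Algorithm 1 satisfies*

$$e^{-kp_1/h}v(S)\le u(S)\le r\,e^{kp_1/h}v(S)\qquad\text{for all }S\in\mathcal F_k.$$

*Consequently, for $k\ge2$ and $\alpha>1$, it gives an $\alpha$-sketch with at most $\lceil2\ln k/\ln\alpha\rceil+2\lceil4/\ln\alpha\rceil$ points per item.*

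### 3.3 Optimal support sizes

The preceding bounds are optimal up to constants, including in the transition around $\alpha=2$.

**Theorem 3.5.** *Let $k\ge5$ and $\alpha>1$. With absolute implied constants,*

$$
s_{\rm sa}(k,\alpha)=
\begin{cases}
\Theta\big((\sqrt k+\log(1/\epsilon))/\epsilon\big), & \alpha=1+\epsilon,\quad 0<\epsilon\le1/2,\\[2pt]
\Theta\big(k^{1/3}+\sqrt{k/\log(1/\delta)}\,\big), & \alpha=2-\delta,\quad 0<\delta\le1/2,\\[2pt]
\Theta(k^{1/3}), & \alpha=2,\\[2pt]
\Theta\big(\min\{k^{1/3},\log(k/\delta)\}\big), & \alpha=2+\delta,\quad 0<\delta\le1,\\[2pt]
\Theta(1+\log k/\log\alpha), & \alpha\ge3,
\end{cases}
$$

*and*

$$s_{\rm sm}(k,\alpha)=\Theta(1+\log k/\log\alpha).$$

The proof is in Appendix A.7. The exponent $1/3$ comes from two competing errors. A counting test on order $k$ items distinguishes the true values from any $s$-point replacement, and fails with probability $e^{-\Omega(k/s^2)}$. This forces a factor of nearly $2$. In addition, an $s$-point distribution must misrepresent some part of a heavy tail, which forces a further loss of $e^{-O(s)}$. The two terms balance when $s$ is of order $k^{1/3}$.

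The lower bounds concern the full function classes, without homogeneity. For $\alpha$ bounded away from $1$, the bound $\Omega(\log k/\log\alpha)$ already holds for $f(x)=\max_ix_i$, which has $d=\eta=1$.

## 4 Using sketch value oracles in discrete optimization

By (1), a $c$-approximate maximizer of $v$ over any subfamily of $\mathcal F_k$ is a $c\alpha$-approximate maximizer of $u$. If $f$ is monotone and submodular, then $v$ is an average of monotone submodular set functions. The greedy algorithm therefore maximizes $v$ over $\mathcal F_k$ within a factor $e/(e-1)$ (Nemhauser et al., 1978). With supports of size $s$, one value of $v$ takes at most $s^k$ evaluations of $f$. Theorem 3.4 gives the following.

**Corollary 4.1.** *Let $f$ be monotone and submodular, $k\ge2$ and $\epsilon\in(0,1]$. The greedy algorithm, run on the sketch, is a deterministic $(1+\epsilon)e/(e-1)$-approximation for best set selection. It uses at most $nk\,(C\epsilon^{-1}\log k)^k$ evaluations of $f$, where $C$ is an absolute constant.*

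For fixed $\epsilon$, this is polynomial in $n$ when $k=O(\log n/\log\log\log n)$. The earlier sketch gives a factor close to $4\eta e/(e-1)$ when $k=O(\log n/\log\log n)$.

## 5 Conclusion

We have determined the support size needed to sketch monotone subadditive and submodular stochastic valuations at every level of accuracy. The two classes behave alike for fixed factors above $2$, and differ exponentially at factors $2$ and below. Our results concern the size of the sketch: evaluating it by enumeration still takes time exponential in $k$. Our lower bounds also use more than $k$ items, so we do not settle the case $n=k$ with jointly chosen distributions.

## References

A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. In *SODA*, 2012.

U. Feige. On maximizing welfare when utility functions are subadditive. *SIAM Journal on Computing*, 39(1):122–142, 2009.

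U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4):1133–1153, 2011.

M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. In *SODA*, 2009.

C. Guo, Z. Huang, and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. In *STOC*, 2019.

N. Harms and Y. Yoshida. Downsampling for testing and learning in product distributions. In *ICALP*, 2022. arXiv:2007.07449.

J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Mathematica*, 52:159–186, 1974.

Y. Liu. A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints. arXiv:2609.03685, 2026.

A. Mehta, U. Nadav, A. Psomas, and A. Rubinstein. Hitting the high notes: Subset selection for maximizing expected order statistics. In *NeurIPS*, 2020.

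G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Rubinstein. On the computational complexity of optimal simple mechanisms. In *ITCS*, 2016. arXiv:1511.04741.

S. Sekar, M. Vojnović, and S. Yun. A test score-based approach to stochastic submodular optimization. *Management Science*, 67(2):1075–1092, 2021.

M. Vojnović and Y. Wang. Sketching stochastic valuation functions. arXiv:2202.00190, 2022. Journal version in *INFORMS Journal on Optimization*, doi:10.1287/ijoo.2024.0039.

## A Proofs

### A.1 Proof of Lemma 2.1

Let $B$ contain each item independently with probability $1/r$, independently of $Z$. Then $Z_B\preceq Z'$, so it suffices to show that $f(x)\le r\,\mathbb Ef(x_B)$ for every fixed $x$.

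If $r$ is an integer, assign the items independently and uniformly to $r$ classes. Each class is distributed as $B$, and the claim follows from (2).

If $f$ is submodular, so is the set function $g(A)=f(x_A)$. Lemma 2.2 of Feige et al. (2011) gives $\mathbb Eg(B)\ge(1-1/r)g(\emptyset)+g(\Omega)/r\ge f(x)/r$. ∎

### A.2 Proof of Lemma 3.1

Property (i) holds because $\xi_i$ is nonincreasing.

For (ii), let $j$ be the largest index with $\xi_i(p_j)>x$. If there is none, both probabilities are zero. Otherwise $j<M$, and the two probabilities are $p_{j+1}$ and $p_j$.

For (iii), the distributions of $X_S^+$ and $X_S^-$ are the images of $\nu^{\otimes S}$ and $\mu^{\otimes S}$ under the same map. Under $\mu^{\otimes S}$, the likelihood ratio of these two product measures has mean $1$ and variance $(1+\chi^2(\nu\|\mu))^{|S|}-1\le\chi^2$. The left side of (iii) is the covariance of this ratio with $G(X_S^-)$. Apply the Cauchy–Schwarz inequality. ∎

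### A.3 Proof of Lemma 3.2

For all integers $j\le2m$, including negative ones, define

$$\psi_j=\begin{cases}t(1+1/t)^{j-t},&j\le t,\\ \min\{j,2m-j\},&t\le j\le2m,\end{cases}\qquad\qquad\Psi_j=\sum_{l\le j}\psi_l^2.$$

Put $\Psi=\Psi_{2m-1}$ and $j_0=t-Nt$. The positive grid points are $\Psi_j/\Psi$ for $j_0\le j\le2m-1$. There are $M=2m+Nt-t$ of them, and

$$p_1\le\Psi_{j_0}/\Psi_t=(1+1/t)^{-2Nt}\le4^{-N}.$$

For every $j<2m$ we have $\psi_{j+1}\le(1+1/t)\psi_j$. Squaring and summing gives $r\le(1+1/t)^2$.

Let $\tilde J$ take the value $j\le2m-1$ with probability $\psi_j^2/\Psi$. Up to relabeling, $\mu$ and $\nu$ arise from the distributions of $\tilde J$ and $\tilde J-1$ by merging all outcomes $j\le j_0$. Since $\psi_{j+1}+\psi_j\le3\psi_j$,

$$\chi^2(\nu\|\mu)\le\frac1\Psi\sum_{j<2m}\frac{(\psi_{j+1}^2-\psi_j^2)^2}{\psi_j^2}\le\frac9\Psi\sum_{j<2m}(\psi_{j+1}-\psi_j)^2.$$

The sequence $\psi$ rises from $0$ to $m$ and returns to $0$ in steps of size at most $1$. Hence the last sum is at most $2m$. Bernoulli's inequality gives $\psi_j\ge j$ for $1\le j\le t$, so

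$$\Psi\ge\sum_{j=1}^{2m-1}\min\{j,2m-j\}^2=\frac{2m^3+m}3.$$

Therefore $\chi^2(\nu\|\mu)\le27/m^2$. ∎

### A.4 Proof of Theorem 3.3

Fix $S\in\mathcal F_k$. In this subsection all vectors are set to zero outside $S$, and item indices range over $S$. Write

$$a=\mathbb Ef(X^+),\qquad b=\mathbb Ef(X^-).$$

**Upper end.**

**Lemma A.1.** *If $a\le\beta b$ with $\beta\ge1$, then $\rho v(S)\le u(S)\le\beta\rho^{-2}v(S)$.*

*Proof.* For $Z\in\{X,\,Y,\,X\wedge\tau,\,X^-\}$, define

$$Z_i^0=Z_i\mathbf 1\{U_i>p_1\},\qquad T(Z)=\sum_i\mathbb E\big[f_i(Z_i)\mathbf 1\{U_i\le p_1\}\big],\qquad A(Z)=\mathbb Ef(Z^0)+T(Z).$$

We claim that

$$\rho A(Z)\le\mathbb Ef(Z)\le A(Z). \tag{3}$$

The upper bound follows from (2). For the lower bound, first consider the event that $U_i>p_1$ for all $i$. It has probability at least $\rho$. Conditionally on it, the coordinates of $Z$ are independent and stochastically dominate the unconditioned coordinates of $Z^0$. So this event contributes at least $\rho\,\mathbb Ef(Z^0)$ to $\mathbb Ef(Z)$.

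Next, consider the event that $i$ is the only index with $U_i\le p_1$. By monotonicity and independence, it contributes at least $\rho\,\mathbb E[f_i(Z_i)\mathbf 1\{U_i\le p_1\}]$. All these events are disjoint, which proves (3).

Step 2 of the algorithm gives $T(X)=T(Y)$. Since $Y^0\le X^0$, it follows that

$$\rho v(S)\le\rho A(Y)\le\rho A(X)\le u(S).$$

Now let $R=T(X)-p_1\sum_if_i(\tau_i)\ge0$. Then $A(X)=A(X\wedge\tau)+R$ and $A(Y)=A(X^-)+R$. By (3) and Lemma 3.1(i),

$$u(S)\le A(X\wedge\tau)+R\le\frac a\rho+R\le\frac\beta\rho(b+R)\le\frac\beta\rho A(Y)\le\frac\beta{\rho^2}v(S).\qquad∎$$

Lemmas 2.1 and 3.1(ii) give $a\le\lceil r\rceil b$. In particular, $b=0$ implies $a=0$, so we assume $b>0$ from now on.

**Factors close to one.** We use an elementary fact. If $V_i\ge0$ are independent and all vanish with probability at least $1/2$, then

$$\sum_i\mathbb EV_i\le2\sum_i\mathbb E\big[V_i\mathbf 1\{V_j=0\text{ for all }j\ne i\}\big]\le2\,\mathbb E\max_iV_i. \tag{4}$$

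**Lemma A.2.** *We have $a\le\big(1+\sqrt8\,\chi+2(r-1)\big)b$.*

*Proof.* Define

$$\Lambda_i(x)=f_i(x_i)\mathbf 1\{f_i(x_i)>2b\},\qquad\Lambda=\sum_i\Lambda_i,\qquad G=f-\Lambda.$$

By Markov's inequality, $f(X^-)\le2b$ with probability at least $1/2$. On that event every $\Lambda_i(X^-)$ vanishes. Thus (4) gives $\mathbb E\Lambda(X^-)\le2b$. Each $\Lambda_i$ is a nonnegative nondecreasing function of $x_i$, so Lemma 3.1(ii) yields

$$\mathbb E\Lambda(X^+)-\mathbb E\Lambda(X^-)\le(r-1)\,\mathbb E\Lambda(X^-)\le2(r-1)b. \tag{5}$$

It remains to control $G$. Obtain $Z$ from $X^-$ by setting to zero the coordinates with $\Lambda_i(X^-)>0$. Evaluating $G$, $\Lambda$ and $\Lambda_i$ at $X^-$, monotonicity and (2) give

$$-\big(\Lambda-\max_i\Lambda_i\big)\le G\le f(Z). \tag{6}$$

We bound the second moment of each side. For the left side,

$$\big(\Lambda-\max_i\Lambda_i\big)^2\le\Lambda^2-\Lambda\max_i\Lambda_i\le\sum_{i\ne j}\Lambda_i\Lambda_j.$$

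By independence, the expectation of this is at most $(\mathbb E\Lambda)^2\le4b^2$.

For the right side, number the items of $S$ as $1,\dots,|S|$. Put $F=f(Z)$ and $F_j=f(Z_{\{1,\dots,j\}})$. Let $\Delta_0=F_0=f(0)$ and $\Delta_j=F_j-F_{j-1}$ for $j\ge1$. By (2) and $f(0)\le b$, every $\Delta_j$ lies in $[0,2b]$. Also,

$$F-F_j\le f(Z_{\{j+1,\dots,|S|\}}).$$

The right side of this inequality is independent of $\Delta_j$ and has mean at most $b$. Hence

$$\mathbb EF^2=\sum_j\mathbb E\Delta_j^2+2\sum_j\mathbb E[\Delta_j(F-F_j)]\le2b\,\mathbb EF+2b\,\mathbb EF\le4b^2.$$

By (6), $\mathbb EG(X^-)^2\le8b^2$. Lemma 3.1(iii) now gives $\mathbb EG(X^+)-\mathbb EG(X^-)\le\sqrt8\,\chi b$. Adding (5) completes the proof. ∎

**Factors close to two.**

**Lemma A.3.** *If $r\le3/2$, then $a\le\Big(2-\dfrac1{128(1+\chi^2)}\Big)b$.*

*Proof.* Define

$$x(t)=\mathbb P(f(X^+)>t),\qquad y(t)=\mathbb P(f(X^-)>t),\qquad D=\int_0^\infty y(t)(1-y(t))\,dt.$$

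Let $A$ and $B$ contain each item of $S$ independently with probabilities $1/2$ and $3/4$ respectively, independently of everything else. Lemma 3.1(ii) gives $X_A^+\preceq X_B^-$. By (2), $f(X^+)\le f(X_A^+)+f(X_{S\setminus A}^+)$, and the two terms on the right have the same distribution. Consequently,

$$a\le2\,\mathbb Ef(X_B^-)\qquad\text{and}\qquad x(t)\le2y(t/2). \tag{7}$$

Obtain $X'$ from $X^-$ by resampling the indices $J_i$ outside $B$. Both $X^-$ and $X'$ are at least $X_B^-$ in every coordinate. By Lemma 2.2 with $q=3/4$,

$$\mathbb P(f(X_B^-)>t)\le\mathbb P\big(f(X^-)>t,\ f(X')>t\big)\le y(t)-\tfrac14y(t)(1-y(t)).$$

Integrating over $t$ and using (7), we get

$$a\le2b-D/2. \tag{8}$$

We now derive a bound that is useful when $D$ is small. Lemma 3.1(iii), applied to $\mathbf 1\{f>t\}$, gives $x(t)-y(t)\le\chi\sqrt{y(t)(1-y(t))}$. Markov's inequality gives $y(t)\le1/2$ for $t\ge2b$. By the Cauchy–Schwarz inequality and (7),

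$$
\begin{aligned}
a-b&\le\int_0^{4b}(x(t)-y(t))\,dt+\int_{4b}^\infty x(t)\,dt\\
&\le2\chi\sqrt{bD}+4\int_{2b}^\infty y(t)\,dt\ \le\ 2\chi\sqrt{bD}+8D.
\end{aligned}
$$

If $D\le b/(64(1+\chi^2))$, this gives $a\le11b/8$, which is stronger than the claim. Otherwise the claim follows from (8). ∎

**Putting the pieces together.** Apply Lemma A.1 with $a\le\lceil r\rceil b$ for part (a), with Lemma A.2 for part (b), and with Lemma A.3 for part (c). ∎

### A.5 Proof of Corollary 3.1

Take $h=1$, so that supports have at most $M+1$ points. Theorem 3.3 gives the factor $\beta/\rho^3$, and $\rho^3\ge1-3kp_1$. The grids of Lemma 3.2 satisfy $1+\chi^2\le e^{27k/m^2}$.

(i) Use Lemma 3.2 with

$$t=\lceil100/\epsilon\rceil,\qquad m=\lceil100\sqrt k/\epsilon\rceil,\qquad N=\lceil\log_4(100k/\epsilon)\rceil.$$

Then $\chi^2\le0.0054\epsilon^2$ and $r-1\le0.03\epsilon$. Part (b) gives $\beta\le1+0.27\epsilon$, while $\rho^3\ge1-0.03\epsilon$. So the factor is at most $1+\epsilon$, and $2m+Nt$ has the stated order.

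(ii) Use Lemma 3.2 with $t=5$ and $N=m$, so that $r\le1.44$ and $M+1\le7m$. Put $\gamma=e^{-27k/m^2}$. Part (c) gives $\beta\le2-\gamma/128$. Since $k\le m^3/512$ and $m\ge8$,

$$1536k/\gamma\le3m^3e^{27m/512}\le4^m.$$

Hence $6kp_1\le\gamma/256$, and $(2-\gamma/256)\rho^3\ge2-\gamma/256-6kp_1\ge\beta$.

(iii) Use part (a) with $p_j=2^{j-M}$ and $M=1+\lceil\log_2(9k/\epsilon)\rceil$. The factor is at most $2/(1-\epsilon/3)\le2+\epsilon$.

(iv) Use part (a) with $r=\lfloor2\alpha/3\rfloor$, $p_j=r^{j-M}$ and $M=1+\lceil\log_r(9k)\rceil$. The factor is at most $3r/2\le\alpha$. ∎

### A.6 Proof of Theorem 3.4

Let $X_i'=X_i$ if $U_i\le p_1$, and $X_i'=Y_i$ otherwise. Then $X'\le X$. Fix $x\ge0$ and put $p=\mathbb P(X_i>x)$. If $p\le p_1$, then $\mathbb P(X_i'>x)=p$. If $p_j<p\le p_{j+1}$ with $j\ge1$, then $\mathbb P(X_i'>x)\ge p_j\ge p/r$. By Lemma 2.1,

$$\mathbb Ef(X_S')\le u(S)\le r\,\mathbb Ef(X_S'). \tag{9}$$

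We now replace $X_i'$ by $Y_i$, one item of $S$ at a time. Condition on the other coordinates, which form a vector $z$ with $z_i=0$. Let

$$g(t)=f(z+te_i)-f_i(t).$$

The function $g$ is nonnegative by monotonicity and nonincreasing by submodularity. So it takes values in $[0,f(z)]$.

By construction, $\mathbb Ef_i(X_i')=\mathbb Ef_i(Y_i)$. The variables $X_i'$ and $Y_i$ can differ only when $U_i$ lies in one of the $h$ intervals $I$, and then both belong to $\xi_i(I)$. Since $g\circ\xi_i$ is monotone, its oscillations on these intervals sum to at most $f(z)$. Therefore

$$\big|\mathbb Ef(z+X_i'e_i)-\mathbb Ef(z+Y_ie_i)\big|=\big|\mathbb Eg(X_i')-\mathbb Eg(Y_i)\big|\le\frac{p_1}hf(z).$$

Both expectations on the left are at least $f(z)$, so each is at most $1+p_1/h$ times the other. After at most $k$ replacements, $\mathbb Ef(X_S')$ and $v(S)$ are within a factor $e^{kp_1/h}$ of each other. With (9), this proves the first assertion.

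For the second, take $p_j=\alpha^{(j-M)/2}$, $M=1+\lceil2\ln k/\ln\alpha\rceil$ and $h=\lceil4/\ln\alpha\rceil$. Then $p_1\le1/k$, and the factor is at most $\sqrt\alpha\,e^{2/h}\le\alpha$. ∎

### A.7 Proof of Theorem 3.5

The upper bounds follow from Corollary 3.1 and Theorem 3.4. Only the case $\alpha=2-\delta$ needs comment. If $\delta>2^{-16}$, use Corollary 3.1(i) with $\epsilon=1/2$. Otherwise use Corollary 3.1(ii) with $m=\lceil8k^{1/3}+\sqrt{54k/\ln(1/\delta)}\,\rceil$, for which $e^{-27k/m^2}\ge\sqrt\delta\ge256\delta$.

Each lower bound below fixes $s$, constructs an instance, and considers an arbitrary $\alpha$-sketch of it with supports of size at most $s$. For $S,S'\in\mathcal F_k$ of positive value, (1) implies

$$\frac{u(S)}{v(S)}\le\alpha\,\frac{u(S')}{v(S')}. \tag{10}$$

#### A.7.1 The maximum value function

**Lemma A.4.** *Both $s_{\rm sa}(k,\alpha)$ and $s_{\rm sm}(k,\alpha)$ are at least $\ln k/(5\ln(15\alpha))$.*

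*Proof.* Let $s$ be either quantity and put $K=\lfloor14\alpha\rfloor+1\le15\alpha$. It suffices to rule out $k\ge K^{4s+1}$, so suppose this holds.

Take $f(x)=\max_ix_i$, which belongs to both classes. Take $(s+1)k$ items with values in $\{1,K,K^2,\dots\}$ and $\mathbb P(X_i\ge K^j)=K^{-2j}$. Replacing $Y$ by $\lambda Y$, we may assume that $v\le u\le\alpha v$ on $\mathcal F_k$.

Each $Q_i$ gives no mass to at least one of the disjoint intervals $(K^{j-1},K^{j+1})$, $j=0,2,\dots,2s$. So for some such $j$, there is a set $S'$ of $K^{2j+1}\le k$ items that all miss this interval. We have

$$v(S')\le u(S')\le K^j+K^{2j+1}\sum_{l>j}K^{-l}\le3K^j.$$

Let $V_i=Y_i\mathbf 1\{Y_i\ge K^{j+1}\}$ for $i\in S'$. By Markov's inequality, some $V_i$ is positive with probability at most $3/K\le1/2$. Then (4) gives $\sum_{i\in S'}\mathbb EV_i\le6K^j$.

Let $S$ consist of the $K^{2j}$ items of $S'$ with the smallest $\mathbb EV_i$. Then

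$$v(S)\le K^{j-1}+\sum_{i\in S}\mathbb EV_i\le7K^{j-1},\qquad u(S)\ge(1-1/e)K^j\ge K^j/2.$$

Thus $\alpha\ge K/14$, a contradiction. ∎

#### A.7.2 Switches

The remaining constructions use extra items to let a query choose among several tests. We must check that a sketch cannot disable these items.

Suppose that $f(0)=0$. A *switch* is a set $W$ of $\ell$ items, with $2\le\ell\le k$, that has two properties. Each of its items has value $1$ with probability one, and $f$ takes the same positive value at all nonzero vectors supported in $W$. The switch is *on* at $x$ if $x_W\ne0$.

**Lemma A.5.** *Let $W$ be a switch of size $\ell$. In any $\alpha$-sketch, $\mathbb P(Y_W=0)\le\epsilon^2$ if $\alpha=1+\epsilon\le2$, and $\mathbb P(Y_W=0)\le(3/4)^\ell$ if $\alpha\le3$ and $\ell\ge5$.*

*Proof.* Let $i\in W$ maximize $\mathbb P(Y_i=0)$, and call this maximum $q$. By (1), $q<1$. Since $u(W)=u(\{i\})$, (10) gives

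$$1-q^\ell\le\mathbb P(Y_W\ne0)\le\alpha(1-q).$$

Hence $1+q+\dots+q^{\ell-1}\le\alpha$. This forces $q\le\epsilon$ in the first case and $q\le3/4$ in the second. Finally, $\mathbb P(Y_W=0)\le q^\ell$. ∎

We will repeatedly use that $(1+\epsilon)/(1-\epsilon^2)\le1+2\epsilon$ for $\epsilon\le1/2$.

#### A.7.3 Subadditive functions

**Lemma A.6.** *Let $k\ge5$, $L=s_{\rm sa}(k,\alpha)+1$, $\ell=\lfloor(k-1)/2\rfloor$ and $\kappa=e^{-\ell/(8L^2)}$.*

*(i) If $\alpha\le3$ and $k\ge11$, then $\alpha\ge2+\frac25e^{-10L}-6\kappa$.*

*(ii) If $\alpha=1+\epsilon$ with $\epsilon\le1/50$, then $L\ge3\sqrt\ell/(256\epsilon)$.*

*Proof.* **The instance.** Let $K=10^4$. A special item $o$ takes values in $\{1,K,K^2,\dots\}$, with $\mathbb P(X_o\ge K^d)=100^{-d}$. For each level $d\in\{0,\dots,2L\}$ there is a separate set $V_d$ of further items, consisting of:

- a pool of $2L\ell$ items, each uniform on $\{1,\dots,L\}$;
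- disjoint sets $W_{d,t,j}$ of $\ell$ items of value $1$, for $1\le t\le L+1$ and $0\le j\le\ell+1$.

Let $C_{d,t}(x)$ be the number of items $i$ in the pool of level $d$ with $x_i\ge t$. Let $g_d(x)=1$ if there are $t,j$ with $x_{W_{d,t,j}}\ne0$ and $C_{d,t}(x)\ge j$, and let $g_d(x)=0$ otherwise. With $c_d(y)=\min\{y/K^d,1\}$, define

$$f^{(d)}(x)=\begin{cases}1+g_d(x)+c_d(x_o),&x_{V_d}\ne0,\\ \mathbf 1\{x_o>0\},&x_{V_d}=0,\end{cases}\qquad\qquad f=\max_df^{(d)}.$$

Each $f^{(d)}$ is monotone. To check subadditivity at $x,x'$, consider three cases.

- If both are nonzero on $V_d$, then $f^{(d)}(x+x')\le2+c_d(x_o)+c_d(x_o')\le f^{(d)}(x)+f^{(d)}(x')$.
- If only $x$ is nonzero on $V_d$, then adding $x'$ changes only the term $c_d$, and by at most $\mathbf 1\{x_o'>0\}=f^{(d)}(x')$.
- If both vanish on $V_d$, the inequality is immediate.

A maximum of subadditive functions is subadditive, so $f$ is monotone and subadditive. It equals $f^{(d)}$ on vectors supported in $V_d\cup\{o\}$, and each $W_{d,t,j}$ is a switch.

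**Choosing a level.** Put $\bar x_d=\mathbb Ec_d(X_o)$ and $\bar y_d=\mathbb Ec_d(Y_o)$. Summing a geometric series gives $100^{-d}\le\bar x_d\le2\cdot100^{-d}$.

Since $Q_o$ has fewer than $L$ atoms, it misses $(K^{d-1},K^{d+1})$ for some $d\in\{1,3,\dots,2L-1\}$. Outside this interval, $c_d\le c_{d+1}+c_{d-1}/K$. If $\bar y_{d+1}<4\bar x_{d+1}$ and $\bar y_{d-1}<4\bar x_{d-1}$, it follows that

$$\bar y_d\le8\cdot100^{-d-1}+8\cdot100^{-d+1}/K=0.16\cdot100^{-d}\le\bar x_d/4.$$

So in every case there is a level at which one of the two means is at most a quarter of the other. Fix such a level, call it $d$, and write $\bar x,\bar y$ for its means. Their maximum $z$ satisfies $e^{-10L}\le100^{-2L}\le z\le1$.

**Choosing items.** For each item $i$ in the pool of this level, $Q_i$ misses $[t,t+1)$ for some $t\in\{1,\dots,L\}$. The true distribution gives this interval mass $1/L$. Hence

$$\mathbb P(Y_i\ge t)\le\mathbb P(X_i\ge t)-\frac1{2L}\qquad\text{or}\qquad\mathbb P(Y_i\ge t+1)\ge\mathbb P(X_i\ge t+1)+\frac1{2L}.$$

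There are $2L$ such alternatives in all, so a set $A$ of $\ell$ pool items shares one. Let $t$ now denote the threshold in that alternative, and put $\pi=\mathbb P(X_i\ge t)$. The numbers $\mathbb P(Y_i\ge t)$, $i\in A$, are either all at most $\pi-1/(2L)$ or all at least $\pi+1/(2L)$. Define

$$a_j=\mathbb P(C_{d,t}(X_A)\ge j),\qquad b_j=\mathbb P(C_{d,t}(Y_A)\ge j).$$

**The queries.** For $0\le j\le\ell+1$, let $S_{j,0}=A\cup W_{d,t,j}$ and $S_{j,1}=S_{j,0}\cup\{o\}$. These sets lie in $\mathcal F_k$. Let $\zeta$ be the largest probability that a switch is off at $Y$. For $\sigma\in\{0,1\}$,

$$u(S_{j,\sigma})=1+a_j+\sigma\bar x,\qquad(1-\zeta)(1+b_j+\sigma\bar y)\le v(S_{j,\sigma})\le1+b_j+\sigma\bar y.$$

By (10),

$$\alpha\ge(1-\zeta)\frac{\max\Phi}{\min\Phi},\qquad\text{where }\ \Phi(j,\sigma)=\frac{1+a_j+\sigma\bar x}{1+b_j+\sigma\bar y}. \tag{11}$$

Note that $\Phi(0,0)=1$ and $\Phi(\ell+1,1)=(1+\bar x)/(1+\bar y)$.

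**Part (i).** Take $j=\lceil\ell(\pi\pm1/(4L))\rceil$, with the sign of the common deviation on $A$. By Hoeffding's inequality, a sum of $\ell$ independent indicators deviates from its mean by $\ell/(4L)$ or more in a given direction with probability at most $\kappa$. So one of $a_j,b_j$ is at least $1-\kappa$, and the other is at most $\kappa$.

Exchanging $(a,\bar x)$ with $(b,\bar y)$ replaces $\Phi$ by $1/\Phi$ and leaves (11) unchanged. We may therefore assume that $a_j\ge1-\kappa$ and $b_j\le\kappa$. If $z=\bar x$, then

$$\frac{\Phi(j,1)}{\Phi(0,0)}\ge\frac{2-\kappa+z}{1+\kappa+z/4}.$$

If $z=\bar y$, then

$$\frac{\Phi(j,0)}{\Phi(\ell+1,1)}\ge\frac{2-\kappa}{1+\kappa}\cdot\frac{1+z}{1+z/4}.$$

In both cases the ratio is at least

$$\frac{1-\kappa/2}{1+\kappa}\cdot\frac{2+z}{1+z/4}\ge(1-\kappa/2)(1-\kappa)\big(2+\tfrac25z\big).$$

Lemma A.5 gives $\zeta\le(3/4)^\ell\le\kappa$. So (11) yields

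$$\alpha\ge\big(1-\tfrac52\kappa\big)\big(2+\tfrac25z\big)\ge2+\tfrac25z-6\kappa,$$

which proves (i).

**Part (ii).** Let $\Gamma=\max_j|a_j-b_j|$. Comparing $\Phi(j,0)$ with $\Phi(0,0)$ shows that $\max\Phi/\min\Phi\ge1+\Gamma/2$. Since $\zeta\le\epsilon^2$, (11) gives $\Gamma\le4\epsilon$.

To bound $\Gamma$ from below, let $\omega(c)$ be $\frac12+(c-\ell\pi)/(8\sqrt\ell)$ truncated to $[0,1]$. Suppose that $q\in[0,1]$ and $|q-\pi|\le1/\sqrt\ell$, and let $B\sim\operatorname{Bin}(\ell-1,q)$. By Chebyshev's inequality, $|B-\mathbb EB|\le\sqrt\ell$ with probability at least $3/4$. On this event both $B$ and $B+1$ are within $4\sqrt\ell$ of $\ell\pi$. Therefore

$$\frac{\partial}{\partial q}\,\mathbb E\,\omega(\operatorname{Bin}(\ell,q))=\ell\,\mathbb E[\omega(B+1)-\omega(B)]\ge\frac{3\sqrt\ell}{32}.$$

Integrate from $\pi$ over a distance $\min\{1/(2L),1/\sqrt\ell\}$, in the direction of the common deviation. By stochastic domination,

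$$\frac3{32}\min\Big\{\frac{\sqrt\ell}{2L},1\Big\}\le\big|\mathbb E\omega(C_{d,t}(X_A))-\mathbb E\omega(C_{d,t}(Y_A))\big|.$$

The right side equals $\big|\sum_{j=1}^\ell(\omega(j)-\omega(j-1))(a_j-b_j)\big|$, which is at most $\Gamma\le4\epsilon$. Since $4\epsilon<3/32$, part (ii) follows. ∎

The next lemma supplies the term that dominates when $\epsilon$ is very small.

**Lemma A.7.** *For $k\ge3$ and $0<\epsilon\le1/2$, we have $s_{\rm sa}(k,1+\epsilon)=\Omega(\epsilon^{-1}\log(1/\epsilon))$.*

*Proof.* Put $L=s_{\rm sa}(k,1+\epsilon)+1\ge2$, $\gamma=\ln L/(4L)$ and $z_j=(1+\gamma)^j$ for $0\le j\le2L$. Then $\gamma z_j\le\gamma\sqrt L\le1$. An item $o$ takes the values $z_j$, with $\mathbb P(X_o\ge z_j)=1/z_j$. Its mean is at most $1+2L\gamma=1+\frac12\ln L$.

For $T\subseteq\{0,\dots,2L-1\}$, let $\phi_T(y)=z_{j+1}$ if $y\in[z_j,z_{j+1})$ with $j\in T$, and let $\phi_T(y)=y$ otherwise. This function is nondecreasing, and $y\le\phi_T(y)\le y+1$. Introduce a switch $W_T$ of size $2$ for each $T$, and define

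$$f(x)=\max\Big(\big\{x_o+\mathbf 1\{x_o>0\}\big\}\cup\big\{1+\phi_T(x_o):W_T\text{ is on at }x\big\}\Big).$$

The function $f$ is monotone, and its first term is subadditive. If $W_T$ is on at $x+x'$, then it is on at one of the two vectors, say $x$, and

$$1+\phi_T(x_o+x_o')\le1+\phi_T(x_o)+x_o'+\mathbf 1\{x_o'>0\}\le f(x)+f(x').$$

Thus $f$ is subadditive.

Let $T$ index the intervals $[z_j,z_{j+1})$ that $Q_o$ misses, so that $|T|\ge L$ and $\phi_T(Y_o)=Y_o$. Put $S=\{o\}\cup W_T$ and $S'=\{o\}\cup W_\emptyset$. By Lemma A.5,

$$v(S)\le1+\mathbb EY_o\le v(S')/(1-\epsilon^2).$$

So (10) gives $u(S)\le(1+2\epsilon)u(S')$. On the other hand,

$$u(S')\le2+\tfrac12\ln L\le4\ln L,\qquad u(S)-u(S')=\frac{|T|\gamma^2}{1+\gamma}\ge\frac{(\ln L)^2}{32L}.$$

Hence $L\ge\ln L/(256\epsilon)$. Since $L\ge2$, this first gives $L=\Omega(1/\epsilon)$, and substituting back gives the claim. ∎

#### A.7.4 Submodular functions

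**Lemma A.8.** *For $k\ge5$ and $0<\epsilon\le1/1200$, we have $s_{\rm sm}(k,1+\epsilon)\ge\log_4(k-2)/(2400\epsilon)$.*

*Proof.* Put $s=s_{\rm sm}(k,1+\epsilon)$, $D=1+\lfloor\log_4(k-2)\rfloor$ and $L=\lceil2s/D\rceil$. Take a pool of $2^{DL}k$ items with nonnegative integer values and $\mathbb P(X_i\ge j)=\frac12\,4^{-j/L}$ for $j\ge1$. An index $j\in\{1,\dots,DL\}$ has *scale* $d\in\{0,\dots,D-1\}$ if $dL<j\le(d+1)L$. For each nonempty set $T$ of indices and each $\sigma\in\{0,1\}$, introduce a switch $W_{T,\sigma}$ of size $2$.

Give the pair $(j,\sigma)$ weight $2^d$, where $d$ is the scale of $j$. Say that $x$ *covers* this pair if some pool item has $x_i\ge j+\sigma$, or if some $W_{T,\sigma}$ with $j\in T$ is on. Let $f(x)$ be the total weight covered. Each coverage indicator is a maximum of nondecreasing functions of single coordinates, so $f$ is monotone and submodular.

Some $k$ pool items have distributions $Q_i$ that miss exactly the same intervals $[j,j+1)$, $1\le j\le DL$. They miss at least $DL-s\ge DL/2$ of them. So there is a set $T$ of at least $L/2$ missed indices of a single scale $d$. Let $A$ consist of $4^d\le k-2$ of these items, and put $S_\sigma=A\cup W_{T,\sigma}$. Then

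$$
\begin{aligned}
u(S_\sigma)&=u(A)+2^d\sum_{j\in T}\mathbb P\Big(\max_{i\in A}X_i<j+\sigma\Big),\\
v(S_\sigma)&=v(A)+\mathbb P(Y_{W_{T,\sigma}}\ne0)\,2^d\sum_{j\in T}\mathbb P\Big(\max_{i\in A}Y_i<j+\sigma\Big).
\end{aligned}
$$

The last sum does not depend on $\sigma$. Lemma A.5 gives $v(S_0)\ge(1-\epsilon^2)v(S_1)$, and (10) then gives $u(S_1)\le(1+2\epsilon)u(S_0)$.

For $j\in T$ we have $\frac18\le4^d\,\mathbb P(X_i\ge j)\le\frac12$. Considering the events that one item of $A$ equals $j$ and all the others are smaller, we get

$$\mathbb P\Big(\max_{i\in A}X_i=j\Big)\ge\frac18\big(1-4^{-1/L}\big)\cdot\frac12\ge\frac3{64L}.$$

Therefore $u(S_1)-u(S_0)\ge3\cdot2^d/128$.

A pair of scale $d'$ is covered by $X_A$ with probability at most $\min\{1,4^{d-d'}\}$. Hence

$$u(S_0)\le2L\sum_{d'}2^{d'}\min\{1,4^{d-d'}\}+L2^d\le7L2^d.$$

These inequalities give $3/128\le14\epsilon L$, so $2s/D+1\ge L\ge1/(600\epsilon)$. For $\epsilon\le1/1200$, this yields $s\ge D/(2400\epsilon)$. ∎

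#### A.7.5 Putting the pieces together

Every support has at least one point. Lemmas A.4 and A.8 therefore give the lower bound on $s_{\rm sm}$, and Lemma A.4 gives the lower bound on $s_{\rm sa}$ for $\alpha\ge3$.

Suppose that $3/2\le\alpha\le3$. For $k\le10$ the claimed bounds are of constant order, so assume $k\ge11$. We use the notation of Lemma A.6, in which $L\le2s_{\rm sa}(k,\alpha)$ and $\ell=\Theta(k)$. Taking logarithms and using $L\ge2$ shows that

$$e^{-10L}\le30\kappa\quad\text{implies}\quad L\ge(\ell/96)^{1/3}. \tag{12}$$

Lemma A.6(i) now gives the following.

- If $\alpha\le2$, then $e^{-10L}\le15\kappa$, so $L=\Omega(k^{1/3})$ by (12).
- If $\alpha=2-\delta$, then in addition $\delta\le6\kappa$, so $L\ge\sqrt{\ell/(8\ln(6/\delta))}$.
- If $\alpha=2+\delta$, then $e^{-10L}\le30\kappa$ or $e^{-10L}\le5\delta$. In the first case $L=\Omega(k^{1/3})$. In the second, $L\ge\frac1{10}\ln(1/(5\delta))$, which together with Lemma A.4 gives $L=\Omega(\log(k/\delta))$.

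Finally, let $\alpha=1+\epsilon$ with $\epsilon\le1/2$. The bound $\Omega(\sqrt k/\epsilon)$ follows from Lemma A.6(ii) if $\epsilon\le1/50$, and from the case $\alpha=3/2$ otherwise. Lemma A.7 supplies the term $\epsilon^{-1}\log(1/\epsilon)$. ∎
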